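# A SHORT SELF-CONTAINED PROOF OF THE BEN-TAL–ZOWE SECOND ORDER CONDITIONS IN TOPOLOGICAL VECTOR SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ben-Tal and Zowe obtained an Euler-Lagrange equation and a Legendre inequality at a local Pareto optimum of a cone-constrained problem in real topological vector spaces. The cones are assumed to have interior points, and the three second order sets to be nonempty and convex. We prove this theorem in full from the definitions and Zorn's lemma. The three multipliers are read off from one maximal open cone, and no extension theorem, separation theorem or calculus of support functionals is quoted. The ingredients are classical; the gain lies in the length and the prerequisites of the complete argument. An example shows that the theorem in turn implies the one lemma used in its proof.

**Key words and phrases:**
- Second order necessary conditions
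- Dubovitskii-Milyutin theory
- Nondifferentiable optimization
- Maximal open cones

## Table of contents

1. Introduction
2. The necessary conditions
3. Maximal open cones
4. The proof of Theorem 2.1 and some consequences
5. An example
6. Summary of the proofs
7. References

## 1. Introduction

This note is concerned with the main theorem of BEN-TAL–ZOWE [2] on the problem

$$
\text{minimize } f(x)\quad\text{subject to}\quad g(x)\in -K,\quad h(x)=0,\quad x\in X. \tag{P}
$$

The spaces $X,U,V,W$ are real topological vector spaces, not necessarily locally convex, and $f:X\to U$, $g:X\to V$, $h:X\to W$ are continuous. Both $K\subset V$ and $C\subset U$ are convex cones with nonempty interior. The cone $C$ is proper, meaning that $C\cap -C=\{0\}$ and $C\ne U$. In particular $0\notin\operatorname{int}C$.

We write $u\le u'$ for $u'-u\in C$. A feasible point $x_0$ is *optimal* if, for all feasible $x$ in some neighborhood of $x_0$,

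$$
f(x)\le f(x_0)\quad\text{implies}\quad f(x)=f(x_0). \tag{1.1}
$$

The method of expressing optimality by an empty intersection of convex sets, and then dualizing, is due to DUBOVITSKII–MILYUTIN [4]; see also GIRSANOV [5]. Second and higher order versions appear in HOFFMANN–KORNSTAEDT [7], in [2] and in PÁLES–ZEIDAN [9]. For the separation of finite families see VLACH [11] and AVERBUCH [1]. In [2] the dualization takes three lemmas: an extension theorem, a formula for the support functional of an intersection, and a dual test for empty intersection.

The shortest earlier route known to us, and the closest to this note, separates the product of the open sets from a diagonal copy of the remaining set. This argument is standard; we recall it from DMITRUK–OSMOLOVSKII [3], and a product with its diagonal also occurs in [2, Lemma 3.2]. It quotes the separation theorem for two convex sets, which in the usual development rests on the Hahn-Banach extension theorem and the Minkowski functional.

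We keep the product space and replace that chain of theorems by one maximality argument. Maximal convex sets were used for separation by KAKUTANI [8] and studied by HAMMER [6], and maximal open semigroups avoiding the origin occur in WRIGHT [12]. Our functional is defined by a cut, as in Hölder's embedding of ordered groups. None of these ideas is claimed as new.

The resulting proof is simpler than those above in the following sense: it is complete in about a page with nothing quoted but Zorn's lemma. A reader who takes the separation theorem for granted may skip Section 3. What remains is much shorter than the proof in [2], but it is essentially the standard product argument, and on that way of counting we do not improve on the best known proof. Section 5 shows that any proof of the theorem also yields the separation statement of Section 3.

## 2. The necessary conditions

We first recall the sets introduced in [2]. Throughout, $t>0$, and "for small $t$" means for all $t$ in some interval $(0,T]$. Let $x_0,d\in X$.

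The set $Q_f=Q_f(x_0,d)$ consists of all $z\in X$ for which there are $u\in\operatorname{int}C$, a neighborhood $N$ of $z$ and $T>0$ with

$$
f(x_0+td+t^2z')\le f(x_0)-t^2u\qquad(z'\in N,\ 0<t\le T). \tag{2.1}
$$

The set $Q_g=Q_g(x_0,d)$ consists of all $z\in X$ for which there are $v\in\operatorname{int}K$, a neighborhood $N$ of $z$ and $T>0$ with

$$
g(x_0+td+t^2z')\in -K-t^2v\qquad(z'\in N,\ 0<t\le T). \tag{2.2}
$$

Both sets are open, since the data that serve for $z$ serve for every interior point of $N$.

The set $V_h=V_h(x_0,d)$ consists of all $z\in X$ for which there is a curve $z(t)$, tending to $z$ as $t\to0$, with

$$
h(x_0+td+t^2z(t))=0\qquad\text{for small }t. \tag{2.3}
$$

In the notation of [2], $z(t)=z+t^{-2}r(t)$ with $r(t)\sim o(t^2)$. The maps $f,g,h$ are *$d$-regular* at $x_0$ if $Q_f$, $Q_g$, $V_h$ are nonempty and convex.

The first order sets are defined as follows.

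- $d\in D_f(x_0)$ if, for each $u\in\operatorname{int}C$, one has $f(x_0+td)\le f(x_0)+tu$ for small $t$.
- $d\in D_g(x_0)$ if, for each $v\in\operatorname{int}K$, one has $g(x_0+td)\in-K+tv$ for small $t$.
- $T_h(x_0):=V_h(x_0,0)$.

Finally, for $S\subset X$ and $l$ in the topological dual $X^*$, put

$$
\delta^*(l\,|\,S)=\sup_{x\in S}l(x),\qquad \Lambda(S)=\{l\in X^*:\delta^*(l\,|\,S)<\infty\}.
$$

**Theorem 2.1** (BEN-TAL–ZOWE [2, Theorem 2.1]). *Suppose that $x_0$ is optimal for* (P), *that*

$$
d\in D_f(x_0)\cap D_g(x_0)\cap T_h(x_0), \tag{2.4}
$$

*and that $f,g,h$ are $d$-regular at $x_0$. Then there exist*

$$
l_f\in\Lambda(Q_f),\qquad l_g\in\Lambda(Q_g),\qquad l_h\in\Lambda(V_h), \tag{2.5}
$$

*not all zero, for which the Euler-Lagrange equation*

$$
l_f+l_g+l_h=0 \tag{2.6}
$$

*and the Legendre inequality*

$$
\delta^*(l_f\,|\,Q_f)+\delta^*(l_g\,|\,Q_g)+\delta^*(l_h\,|\,V_h)\le0 \tag{2.7}
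$$

*hold.*

The proof is given in Section 4, after one lemma.

## 3. Maximal open cones

The following statement is a familiar geometric form of the Hahn-Banach theorem. We prove it directly, from the observation that a maximal open cone and its complement are both closed under addition.

**Lemma 3.1.** *Let $\Omega$ be a nonempty open convex subset of a real topological vector space $Y$, with $0\notin\Omega$. Then some $L\in Y^*$ is negative on $\Omega$.*

**Proof.** Consider the open sets that contain $\Omega$, omit $0$, and are closed under addition and under multiplication by positive scalars. By convexity, $\bigcup_{\lambda>0}\lambda\Omega$ is such a set. The union of a chain of such sets is again one, so Zorn's lemma gives a maximal one, $P$.

If $y\notin P$, then $\bigcup_{\lambda\ge0}(P-\lambda y)$ is another such set, and it contains $P$. By maximality, $P-y\subset P$. Thus $y\notin P$ and $y+y'\in P$ force $y'\in P$; that is,

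$$
Y\setminus P\ \text{ is closed under addition.} \tag{3.1}
$$

Fix $e\in P$. For $y\in Y$, the set of real $s$ with $y+se\in P$ is open, and with each number it contains all larger ones. For large $s$ we have $e\pm y/s\in P$. Hence $y+se\in P$, while $y-se\notin P$ because its negative lies in $P$. So there is a real number $L(y)$ such that

$$
y+se\in P\iff L(y)<s. \tag{3.2}
$$

Adding $y+se$ and $y'+s'e$ in $P$, for $s>L(y)$ and $s'>L(y')$, gives $L(y+y')\le L(y)+L(y')$. Adding $y+L(y)e$ and $y'+L(y')e$ in $Y\setminus P$ gives the reverse inequality, by (3.1). Since $\lambda P=P$ for $\lambda>0$, the additive function $L$ is positively homogeneous, hence linear.

By (3.2) the sets $\{L<s\}=P-se$ are open, and so are their negatives $\{L>-s\}$. Hence $L$ is continuous. Taking $s=0$ shows that $L<0$ on $P\supset\Omega$. **qed**

## 4. The proof of Theorem 2.1 and some consequences

**Proof of Theorem 2.1.** In $X\times X$ consider

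$$
\Omega:=\{(a-c,\;b-c):\ a\in Q_f,\ b\in Q_g,\ c\in V_h\}.
$$

This set is nonempty and convex by $d$-regularity. It is open, being a union of translates of $Q_f\times Q_g$.

Suppose $0\in\Omega$. Then some $z$ lies in $Q_f\cap Q_g\cap V_h$. Take $z(t)\to z$ from (2.3) and put $x(t):=x_0+td+t^2z(t)$, so that $x(t)\to x_0$. For small $t$ we may use $z'=z(t)$ in (2.1) and (2.2). Therefore $x(t)$ is feasible and

$$
f(x(t))\le f(x_0)-t^2u\le f(x_0).
$$

By (1.1) the outer terms are equal for small $t$. This forces $u=0$, contrary to $u\in\operatorname{int}C$. Hence $0\notin\Omega$.

Take $L$ from Lemma 3.1 and define

$$
l_f(x):=L(x,0),\qquad l_g(x):=L(0,x),\qquad l_h(x):=-L(x,x).
$$

These functionals are continuous and satisfy (2.6). Moreover,

$$
l_f(a)+l_g(b)+l_h(c)=L(a-c,\,b-c)<0\qquad(a\in Q_f,\ b\in Q_g,\ c\in V_h). \tag{4.1}
$$

As the inequality is strict, they are not all zero. Fixing two of $a,b,c$ and varying the third gives (2.5). Taking the supremum over all three gives (2.7). **qed**

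The usual condition for $l_f\neq0$, which in [2] needs a separate argument, is also contained in (4.1).

**Corollary 4.1.** *If, under the assumptions of Theorem 2.1, $Q_g\cap V_h\ne\emptyset$, then the functional $l_f$ constructed above is not zero.*

**Proof.** Take $b=c\in Q_g\cap V_h$. By (2.6), inequality (4.1) reads $l_f(a-c)<0$. **qed**

**Remark 1.** The proof uses neither (2.4) nor the continuity of $f,g,h$. Theorem 2.1 therefore holds for arbitrary maps and for every $d$ for which they are $d$-regular.

**Remark 2.** Suppose there are finitely many constraints $g_i(x)\in-K_i$, $i=1,\dots,n$, and that $Q_f$, $V_h$ and all $Q_{g_i}$ are nonempty and convex. Apply the same proof to the set of points $(a-c,b_1-c,\dots,b_n-c)$ in $X^{n+1}$, with $b_i\in Q_{g_i}$. This gives (2.5)–(2.7) with one multiplier for each constraint, without induction and without splitting a multiplier into a sum.

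## 5. An example

We show that Lemma 3.1 can be recovered from Theorem 2.1, already with real-valued $f$ and $g$. This section plays no part in the proof above.

Let $Y$ and $\Omega$ be as in Lemma 3.1 and fix $a\in\Omega$. Let

$$
p(y):=\inf\{\lambda>0:\ y\in\lambda(\Omega-a)\}
$$

be the Minkowski functional of $\Omega-a$. It is continuous and sublinear, and $\Omega=\{y:p(y-a)<1\}$. These facts are elementary and involve no separation (see SCHAEFER [10, Chapter II]). Since $0\notin\Omega$, we have $p(-a)\ge1$.

In (P) take $X=\mathbb R\times Y$, $U=V=\mathbb R$, $C=K=\mathbb R_+$, $W=Y$ and

$$
f(s,y)=p(y-s^2a)-s^2,\qquad g(s,y)=-1,\qquad h(s,y)=y .
$$

The feasible points are the points $(s,0)$, where $f(s,0)=s^2(p(-a)-1)\ge0$. Thus $x_0=(0,0)$ is optimal. The direction $d=(1,0)$ satisfies (2.4), because $f(td)=O(t^2)$, $g$ is a negative constant, and $h$ vanishes on $\mathbb Rd$.

For $z=(\sigma,y)$ and $t>0$,

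$$
t^{-2}f(td+t^2z)=p\big(y-(1+t\sigma)^2a\big)-(1+t\sigma)^2 .
$$

The right side is jointly continuous in $(t,\sigma,y)$ and equals $p(y-a)-1$ at $t=0$. This determines $Q_f$, and the other two sets follow directly from (2.2) and (2.3):

$$
Q_f=\mathbb R\times\Omega,\qquad Q_g=X,\qquad V_h=\mathbb R\times\operatorname{cl}\{0\}.
$$

All three are nonempty and convex, so Theorem 2.1 applies. A linear functional that is bounded above on a subspace vanishes on it. Hence (2.5) gives $l_g=0$, and $l_h=0$ on $V_h$. By (2.6), $l_f=-l_h$ has the form $l_f(s,y)=L(y)$ with $L\in Y^*$, and $L\ne0$ because the multipliers are not all zero.

Now (2.7) says that $L\le0$ on $\Omega$. A nonzero linear functional has no maximum on an open set, so $L<0$ on $\Omega$. This is the assertion of Lemma 3.1.

## 6. Summary of the proofs

All three proofs of Theorem 2.1 use the emptiness of $Q_f\cap Q_g\cap V_h$. They differ in how the multipliers are obtained from it.

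| Proof | Quoted | Further steps |
|---|---|---|
| BEN-TAL–ZOWE [2] | Separation theorem for two convex sets, used twice | Extension lemma; support functional of an intersection; dual test for empty intersection, with a separate case when $Q_f\cap Q_g=\emptyset$ |
| Product and diagonal, cf. [3] | Separation theorem for two convex sets, used once | Passage to $X\times X$ |
| Sections 3 and 4 | Zorn's lemma only | Passage to $X\times X$; one maximal open cone |
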